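\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\Fl}{\mathcal L}
\newcommand{\F}{\mathsf F}
\newcommand{\B}{\mathsf B}
\newcommand{\diag}{\operatorname{diag}}

\title{The Minimum Expected Number of Failures in Adaptive SMART Designs with Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential multiple assignment randomized trial (SMART) randomizes each patient several times, and the allocation ratios govern both the precision of the trial and the number of patients who fail. Ghosh et al.\ (2024) optimized these ratios one stage at a time in a two-stage trial. We optimize the whole trial, for any numbers of stages and treatments, unknown response rates, and finitely many contrasts whose mean squared errors must not exceed $b_j/n$. Outside a null set of parameters $\theta$, the minimum expected number of failures is $n\Phi(\theta)+\kappa(\theta)+o(1)$. Here $\Phi$ is the value of a convex program and $\kappa$ is given by an explicit formula. The lower bound holds on average over every neighborhood, for all adaptive designs, all stopping rules and all estimators with bias $o(1/n)$. Unrestricted bias changes only the constant. A randomized design with three cohorts attains the bound, and in general two cohorts do not. The stagewise ratios miss the leading term, by a factor that can be arbitrarily large.
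\end{abstract}

\section{Introduction}

A dynamic treatment regime (DTR) prescribes a first treatment and then chooses later treatments according to the patient's progress. Sequential multiple assignment randomized trials (SMARTs) compare such regimes by randomizing at each decision point \cite{Murphy}. The M-Bridge study of drinking among college students is a typical example \cite{Patrick}. Students were randomized to an early or a late intervention ($A$ or $B$). Responders stayed on self-monitoring ($A'$ or $B'$). Non-responders were randomized again, between $C$ and $D$ after $A$ and between $E$ and $F$ after $B$. The four embedded regimes $d_1,\dots,d_4$ give $C,D,E,F$, respectively, to non-responders.

Several authors have shifted the randomization probabilities of a SMART toward treatments that appear to work \cite{Cheung,Wang,Yang,Norwood}. Ghosh, Chakraborty, Nahum-Shani, Patrick and Ghosh \cite{Ghosh} posed the matter as an optimization problem: minimize the expected number of failures at a fixed precision. They used the two-arm ratio of Rosenberger et al.\ \cite{RSIHR} at the second stage, optimized the first-stage ratio given that choice, and derived the limit distribution of the estimated ratios. This recursion leaves out one cost. To obtain more non-responders the trial must enroll more responders, and responders can also fail. The cost of estimating the ratios is not quantified either.

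More is known for single-stage trials. Tymofyeyev, Rosenberger and Hu \cite{TRH} obtained multi-arm targets by convex programming. The variability bound of Hu, Rosenberger and Zhang \cite{HRZ} for a given target is attained by fully sequential designs \cite{HZH,Zhang}, and by group designs with a growing number of groups \cite{ZZ}. Li and Simchi-Levi \cite{LS} allow covariates and approach a first-order efficiency bound with logarithmically many batches, at a rate that is sharp up to logarithms for linear functionals. For tree-structured decision processes, Mukherjee, Hanna and Nowak \cite{ReVar} give oracle proportions and regret rates for evaluating one policy. None of these results determines the minimum expected number of failures up to a vanishing error. The closest precedent is due to Woodroofe and Hardwick \cite{WH}. They found a three-stage allocation with ethical costs that is second-order optimal in a Bayesian sense, for two normal populations and the maximum likelihood estimator of their difference.

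In this work we determine the minimum for an arbitrary SMART with binary outcomes and several precision requirements. Theorem~\ref{thm:lower} is a lower bound over designs, stopping rules and estimators together. Theorem~\ref{thm:upper} matches it to within $o(1)$ failures with two interim analyses, so no patient has to wait for the outcome of the previous one. Proposition~\ref{prop:ratios} shows that the gain over the ratios of \cite{Ghosh} is already in the leading term. We borrow three-stage sampling from Hall \cite{Hall} and from \cite{WH}, and integration against a smooth prior from the van Trees inequality \cite{GL} and from Woodroofe \cite{W85}. Our constant is of Bhattacharyya type \cite{Bh}. Curvature terms of this kind appear for a single sequence of observations in Okamoto, Amari and Takeuchi \cite{OAT}.

Section~\ref{sec:frame} sets up the model. Section~\ref{sec:crit} gives the optimal allocation and the lower bound, and Section~\ref{sec:proc} gives the design that attains it. Section~\ref{sec:test} treats testing, Section~\ref{sec:num} evaluates the formulas in examples, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

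\section{General Framework}\label{sec:frame}

A SMART is a finite rooted tree of decision points. A \emph{cell} is a treatment available at a decision point. Let $\C$ be the set of cells and $\C_0$ the set of first-stage cells. A patient placed in cell $e$ gives a Bernoulli$(\theta_e)$ outcome, independently of the past. If $e$ is \emph{final}, outcome $0$ is a failure. If $e$ is \emph{intermediate}, outcomes $1$ and $0$ lead to two decision points, with nonempty sets of cells $\C_{e1}$ and $\C_{e0}$. A decision point may have a single cell, so categorical tailoring variables can be coded by successive binary outcomes. The parameter $\theta\in\Theta=(0,1)^{\C}$ is unknown. We write $\sigma_e^2=\theta_e(1-\theta_e)$ and $\partial_e=\partial/\partial\theta_e$. Smooth means infinitely differentiable.

The M-Bridge design has eight cells. In the notation of \cite{Ghosh}, its parameters are the response rates $\gamma_A,\gamma_B$ and the success probabilities $p_{AA'},p_{AC},p_{AD},p_{BB'},p_{BE},p_{BF}$. We put $q=1-p$ throughout. Regime $d_1$ fails with probability $q_{d_1}=\gamma_Aq_{AA'}+(1-\gamma_A)q_{AC}$, and similarly for the other regimes.

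A \emph{procedure} enrolls and treats patients in any order, using any past outcomes and external randomization. It stops almost surely, follows every enrolled patient to a final outcome, and reports estimates. This includes designs with delayed outcomes. Let $N_e$ be the number of patients placed in $e$, and $S_e$ the number of them with outcome $1$. Put
\[
\hat\theta_e=S_e/N_e,\qquad M_e=S_e-\theta_eN_e ,
\]
with the estimate $1/2$ in an empty cell.

A \emph{flow} is a vector $z\in\mathbb R^{\C}$ such that
\begin{equation}\label{eq:flow}
\sum_{f\in\C_{e1}}z_f=\theta_ez_e,\qquad \sum_{f\in\C_{e0}}z_f=(1-\theta_e)z_e
\end{equation}
for every intermediate $e$. Let $\Fl(\theta)$ be the space of flows. Let $\F$ be the total number of failures, and put $c_e=1-\theta_e$ for final cells and $c_e=0$ otherwise. Wald's identities give $\E_\theta\F=c\cdot\E_\theta N$. When this is finite, they also give
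\begin{equation}\label{eq:wald}
\E_\theta M_e=0,\qquad \E_\theta M_eM_f=1_{\{e=f\}}\sigma_e^2\,\E_\theta N_e,\qquad \E_\theta N\in\Fl(\theta).
\end{equation}

The investigator specifies scalar or vector contrasts $\psi_1(\theta),\dots,\psi_J(\theta)$ and error budgets $b_j>0$. The estimates must satisfy
\begin{equation}\label{eq:budget}
\E_\theta|\hat\psi_j-\psi_j(\theta)|^2\le b_j/n,\qquad j=1,\dots,J.
\end{equation}
Thus $n\to\infty$ is the required precision, and the procedure chooses the sample size. We assume that each $\psi_j$ is smooth with semialgebraic partial derivatives. This covers differences, relative risks and odds ratios of cells or regimes, and the logarithms of these ratios. We also assume that, for every $\theta$ and every final cell $e$, some $\partial_e\psi_j(\theta)$ is nonzero. The bias is denoted by $\B_j(\theta)=\E_\theta\hat\psi_j-\psi_j(\theta)$.

\section{Optimal Allocation Criteria}\label{sec:crit}

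With $nx_e$ patients in each cell $e$, the information bound for $\psi_j$ is $V_j(x)/n$, where
\[
V_j(x)=\sum_e\frac{w_{je}}{x_e},\qquad w_{je}=\sigma_e^2|\partial_e\psi_j|^2 .
\]
The allocation problem for the whole trial is the convex program
\begin{equation}\label{eq:prog}
\Phi(\theta)=\min\{c\cdot x:\ x\in\Fl(\theta),\ x>0,\ V_j(x)\le b_j\text{ for all }j\}.
\end{equation}
Let $x=x(\theta)$ be a solution, and call $j$ \emph{active} if $V_j(x)=b_j$. The set $\Lambda(\theta)$ of Lagrange multipliers consists of the vectors $\lambda\ge0$, supported on the active indices, for which
\begin{equation}\label{eq:kkt}
c\cdot z=\sum_e\frac{W_ez_e}{x_e^2}\quad\text{for all }z\in\Fl(\theta),\qquad\text{where } W_e=\sum_j\lambda_jw_{je}.
\end{equation}
Taking $z=x$ gives $\Phi=\sum_j\lambda_jV_j(x)=\sum_j\lambda_jb_j$.

Wherever $x(\theta)$ is differentiable, put $v_e=\sigma_e^2/x_e$ and $a_{je}=\partial_e\psi_j/x_e$, and define
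\begin{gather}
H_{j,ef}=\partial_e\partial_f\psi_j-\partial_e\psi_j\,\partial_f\log x_e-\partial_f\psi_j\,\partial_e\log x_f,\nonumber\\
k_j=\frac12\sum_{e,f}v_ev_f|H_{j,ef}|^2,\qquad
\kappa(\theta)=\max_{\lambda\in\Lambda(\theta)}\sum_j\lambda_jk_j .\label{eq:kappa}
\end{gather}
We will see that $\kappa$ is the cost, in expected failures, of not knowing $\theta$. The regularity that we need holds automatically at almost every parameter value.

\begin{lemma}\label{lem:reg}
The minimum in \eqref{eq:prog} is attained and $\Phi$ is continuous. There are an open set $\Theta_0\subset\Theta$, whose complement has Lebesgue measure zero, and smooth functions $x,\lambda,u$ on $\Theta_0$ with the following properties.
\begin{enumerate}
\item[(i)] $x$ solves \eqref{eq:prog} and $\lambda$ attains the maximum in \eqref{eq:kappa}. The active set and the set $\{j:\lambda_j>0\}$ are locally constant.
\item[(ii)] $u\in\Fl(\theta)$, $c\cdot u=\kappa$, and $\sum_ew_{je}u_e/x_e^2\ge k_j$ for every active $j$.
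\item[(iii)] No nonzero flow vanishes on all the cells with $W_e>0$.
\end{enumerate}
\end{lemma}

See Appendix~\ref{ap:reg} for the proof.

\subsection{Optimal Allocation Ratios}

Consider the M-Bridge design. The simple differences used in \cite{Ghosh} are
\[
\psi_1=p_{AC}-p_{AD},\qquad\psi_2=p_{BE}-p_{BF},\qquad\psi_3=p_A-p_B .
\]
The second-stage ratios $\tau_{AC}=x_{AC}/x_{AD}$ and $\tau_{BE}=x_{BE}/x_{BF}$ obtained there are
\begin{equation}\label{eq:old}
\tau_{AC}=\sqrt{p_{AC}/p_{AD}},\qquad \tau_{BE}=\sqrt{p_{BE}/p_{BF}}.
\end{equation}
The first-stage success rates $p_A,p_B$ average over the second-stage treatments, and so change with the design. To compare designs on the same estimand, we hold the averaging weights fixed at the values given by \eqref{eq:old}.

For the comparison of regimes, let $\rho$ be the probability that a non-responder to $A$ receives $C$. For $T\in\{C,D\}$ put
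\begin{gather*}
s_T=\gamma_Ap_{AA'}q_{AA'}+\gamma_A(1-\gamma_A)(p_{AA'}-p_{AT})^2,\qquad m_T=(1-\gamma_A)p_{AT}q_{AT},\\
q_A(\rho)=\rho q_{d_1}+(1-\rho)q_{d_2},\qquad
g_A(\rho)=\max\Big\{s_C+\frac{m_C}{\rho},\ s_D+\frac{m_D}{1-\rho}\Big\}.
\end{gather*}
Let $\rho_0\in(0,1)$ be the unique point at which the two terms of the maximum agree. All definitions and statements for arm $A$ apply in the same way to arm $B$.

\begin{proposition}\label{prop:ratios}
\begin{enumerate}
\item[(a)] For $\psi_1,\psi_2,\psi_3$ with the third budget inactive, the optimal ratio is
\[
\tau^*_{AC}=\sqrt{\frac{p_{AC}\,q_{AC}\,q_{d_2}}{p_{AD}\,q_{AD}\,q_{d_1}}},
\]
and arm $A$ contributes $\big(\sqrt{p_{AC}q_{AC}q_{d_1}}+\sqrt{p_{AD}q_{AD}q_{d_2}}\big)^2/\{(1-\gamma_A)b_1\}$ to $\Phi$.
\item[(b)] Let the three budgets be arbitrary, and let $p_{AC}\ne p_{AD}$ or $p_{BE}\neq p_{BF}$. Every positive flow $x$ that has the ratios \eqref{eq:old} and meets the budgets under the variance formulas of \cite{Ghosh} satisfies $c\cdot x>\Phi$. The smallest such $c\cdot x/\Phi$ is unbounded as $\theta$ and the budgets vary.
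\item[(c)] Take instead the four contrasts $p_{d_i}-p_{d_j}$, $i\in\{1,2\}$, $j\in\{3,4\}$, with a common budget $b$. Label the treatments so that $p_{AC}\le p_{AD}$. Then
\[
\rho^*=\min\Big\{\rho_0,\sqrt{\frac{q_{d_2}m_C}{(q_{d_1}-q_{d_2})s_C}}\Big\},\quad
\frac{x_A}{x_B}=\sqrt{\frac{g_Aq_B}{g_Bq_A}},\quad
\Phi=\frac{(\sqrt{q_Ag_A}+\sqrt{q_Bg_B})^2}{b}.
\]
Here the functions of each arm are evaluated at its own $\rho^*$, and a zero denominator gives $+\infty$.
\end{enumerate}
\end{proposition}

See Appendix~\ref{ap:ratios} for the proof. The ratio in (a) depends on $\gamma_A$ and $p_{AA'}$. Hence no rule that sets the second-stage ratio from $p_{AC}$ and $p_{AD}$ alone is optimal in general.

\subsection{Lower Bound for Adaptive Procedures}

For a sequence of procedures indexed by $n$, define the excess number of failures by
\[
R_n(\theta)=\E_\theta\F-n\Phi(\theta).
\]

\begin{theorem}\label{thm:lower}
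Let $\pi$ be a smooth probability density with compact support in $\Theta_0$. Consider any procedures that satisfy \eqref{eq:budget} on this support for all large $n$.
\begin{enumerate}
\item[(a)] If every $\B_j$ is $o(1/n)$ uniformly on the support, then
\[
\liminf_{n\to\infty}\int R_n\pi\,d\theta\ge\int\kappa\pi\,d\theta .
\]
\item[(b)] Put $G_j=\sum_e\partial_e(\pi\lambda_jv_e\partial_e\psi_j)$ and $I(\pi)=\sum_j\int|G_j|^2/(\pi\lambda_j)\,d\theta$, with $0/0=0$. Then $I(\pi)<\infty$ and, with no condition on the bias,
\[
\liminf_{n\to\infty}\int R_n\pi\,d\theta\ge\int\kappa\pi\,d\theta-I(\pi).
\]
\item[(c)] Suppose in (a) that $\int R_n\pi\to\int\kappa\pi$. Then $N=nx(\hat\theta)+o_P(\sqrt n)$ when $\theta$ is drawn from $\pi$. Suppose also that every partial derivative of $x_+=\sum_{e\in\C_0}x_e$ is nonzero $\pi$-almost everywhere. Then the procedures cannot consist of two cohorts, the first of a size chosen in advance and the second of a size chosen when the first is complete.
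\end{enumerate}
\end{theorem}

See Appendix~\ref{ap:lower} for the proof. In particular, under the bias condition, no sequence of procedures that meets \eqref{eq:budget} on an open set can keep $R_n\le\kappa-\epsilon$ there for a fixed $\epsilon>0$. The first conclusion of (c) is the property behind the efficient designs of \cite{HZH,Zhang}. It is therefore necessary for minimizing failures.

\section{Adaptive Allocation Process}\label{sec:proc}

Let $P_e(\theta)$ be the product of the probabilities of the intermediate outcomes on the path to cell $e$. Call $z$ a \emph{plan} if
\[
\sum_{f\in\C_{e1}}z_f=\sum_{f\in\C_{e0}}z_f=z_e
\]
for every intermediate $e$. This is the sequence form used in game theory \cite{vS}. The condition does not involve $\theta$, and $z$ is a plan exactly when $(P_ez_e)$ is a flow.

To run a positive plan $z$, enroll a Poisson number of patients with mean $\sum_{e\in\C_0}z_e$. Randomize them independently at each decision point, with probabilities proportional to the entries of $z$. Cell $e$ then receives $P_e(\theta)z_e$ patients on average.

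With division taken cell by cell, define two plans and a bias correction by
\[
y=\frac xP,\qquad r=\frac uP-\frac12\sum_fv_f\,\partial_f^2y,\qquad \omega_j=-\frac12\sum_ev_eH_{j,ee}.
\]
Put $\delta=n^{-1/8}$. The trial has three cohorts.

\begin{enumerate}
\item Run the plan $z^{(1)}$ with mean size $n^{3/4}$ and equal randomization. Let $\theta^{(1)}$ be the vector of observed outcome proportions.
\item Run $z^{(2)}=n(1-\delta)\,y(\theta^{(1)})$. Let $\tilde\theta$ be the vector of outcome proportions in this cohort alone. Let $\hat z$ be the plan formed from its actual size and actual allocation proportions, using the planned proportions at unvisited decision points.
\item Run $z^{(3)}=n\,y(\tilde\theta)+r(\tilde\theta)-z^{(1)}-\hat z$. Omit this cohort if $z^{(3)}$ is not positive.
\end{enumerate}
Using the counts from all three cohorts, report
\begin{equation}\label{eq:est}
\hat\psi_j=\psi_j(\tilde\theta)+\frac1n\Big\{\sum_ea_{je}(\tilde\theta)(S_e-\tilde\theta_eN_e)+\omega_j(\tilde\theta)\Big\}.
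\end{equation}
The functions in these formulas are smoothed on a shrinking neighborhood of $[0,1]^{\C}\setminus\Theta_0$, as specified in Appendix~\ref{ap:upper}. The smoothing uses no knowledge of the true parameter.

\begin{theorem}\label{thm:upper}
The three-cohort procedures have the following properties.
\begin{enumerate}
\item[(a)] Uniformly on every compact subset of $\Theta$, the requirements \eqref{eq:budget} hold for all large $n$, $\B_j=o(1/n)$, and $\E_\theta\F=n\Phi(\theta)+o(n)$.
\item[(b)] Uniformly on every compact subset of $\Theta_0$,
\[
\E_\theta\F=n\Phi(\theta)+\kappa(\theta)+o(1),
\]
and
\[
\sqrt n\,\Big(\frac Nn-x\Big)\xrightarrow{d}\mathcal N\Big(0,\sum_ev_e\,\partial_ex\,(\partial_ex)^{\top}\Big).
\]
\item[(c)] Suppose that on $\Theta_0$ the gradients in $x$ of the active $V_j$, restricted to $\Fl(\theta)$, are linearly independent. Then for each $\pi$ the functions $u$ and $\omega_j$ can be modified so that \eqref{eq:budget} still holds and the bound in Theorem~\ref{thm:lower}(b) is attained.
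\end{enumerate}
\end{theorem}

See Appendices~\ref{ap:mom} and~\ref{ap:upper} for the proof. By (b) and the delta method, each realized ratio $N_e/N_f$ is asymptotically normal about $\tau=x_e/x_f$, with variance $n^{-1}\sum_gv_g(\partial_g\tau)^2$. This has the Cram\'er--Rao form of \cite{HRZ}. The limit law concerns the numbers of patients actually treated, whereas those of \cite{Ghosh} concern the estimated targets.

\section{Hypothesis Testing}\label{sec:test}

Let $\psi_j$ be a scalar contrast whose gradient never vanishes, such as the difference of two regimes. Appendix~\ref{ap:upper} also shows that
\begin{equation}\label{eq:test}
\frac{\hat\psi_j-\psi_j(\theta)}{\{\sum_ew_{je}(\hat\theta)/N_e\}^{1/2}}\xrightarrow{d}\mathcal N(0,1)
\end{equation}
uniformly on compact subsets of $\Theta$. The Wald test of $\psi_j=0$ thus has the correct asymptotic level at every null parameter, whether or not it lies in $\Theta_0$.

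\section{Numerical Illustration}\label{sec:num}

We evaluate the formulas in three scenarios from Table~1 of \cite{Ghosh}, where $\gamma_A=0.4$ and $\gamma_B=0.3$. These are values of the asymptotic expressions, not simulation results.

In scenario 14, $(p_{AA'},p_{AC},p_{AD})=(0.35,0.95,0.05)$. Proposition~\ref{prop:ratios}(a) gives $\tau^*_{AC}=1.69$, whereas \eqref{eq:old} gives $4.36$. With $b_1=1$, the leading term for arm $A$ falls from $0.204n$ to $0.166n$ failures, a saving of 18\%. For the regime comparisons of Proposition~\ref{prop:ratios}(c) with $b=1$, scenario 3 needs $0.373n$ failures, against $0.391n$ with the ratios of \cite{Ghosh}. In scenario 8 both allocations need about $0.679n$.

The constant $\kappa$ is easy to compute for an ordinary two-arm trial with $\psi=p_A-p_B$ and $b=1$. There $x_A=\sqrt{p_A}\,(\sqrt{p_A}q_A+\sqrt{p_B}q_B)$, and symmetrically for $x_B$. At $p_A=p_B=p$, formula \eqref{eq:kappa} gives
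\[
\Phi=4p(1-p)^2,\qquad \kappa=\frac{(3-5p)^2}{4p}.
\]
Not knowing the parameters costs one eighth of a failure at $p=1/2$, and about 38 failures at $p=0.05$.

\section{Discussion}\label{sec:disc}

The minimum expected number of failures in a SMART has been determined up to a vanishing error. After two interim analyses, more frequent updating can save only $o(1)$ failures. This settles, in an asymptotic sense, the questions about further stages and group sequential updating raised in \cite{Ghosh}. It also shows that an equally randomized burn-in of about $n^{3/4}$ patients is compatible with the optimal constant.

The results have limits. The budgets are guaranteed for large $n$ on compact sets, and the cohort sizes were chosen to simplify the proof. A trial of moderate size would need calibration by simulation. On the null set $\Theta\setminus\Theta_0$ we obtain only the leading term. Continuous outcomes and continuous covariates are not treated.

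\appendix
\section{Appendix: Technical Details}

A function written without an argument is evaluated at $\theta$.

\subsection{Derivation of the Regularity Properties (Lemma~\ref{lem:reg})}\label{ap:reg}

A large multiple of any positive flow is strictly feasible. Among feasible flows of bounded cost, each final coordinate is bounded above by the cost and bounded away from zero by a constraint with $w_{je}>0$. Every other coordinate is a sum of final ones. Hence the minimum is attained, and Slater's condition gives $\Lambda(\theta)\neq\emptyset$. These bounds are locally uniform in $\theta$. So the plan of a solution at one point, multiplied by $1+o(1)$, is feasible at nearby points, locally uniformly. This proves that $\Phi$ is continuous.

We use three standard facts \cite{BCR,vdD}:
\begin{itemize}
\item a semialgebraic family of nonempty sets has a semialgebraic selection;
\item a semialgebraic function on an open set is smooth outside a relatively closed semialgebraic set of lower dimension;
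\item the boundary of a semialgebraic subset of $\mathbb R^d$ has dimension less than $d$.
\end{itemize}
Select a solution $x$ and discard a lower-dimensional set outside which it is smooth. The $k_j$ are then semialgebraic. The maximum in \eqref{eq:kappa} is the dual of the linear program
\[
\min\Big\{c\cdot u:\ u\in\Fl(\theta),\ \sum_ew_{je}u_e/x_e^2\ge k_j\text{ for all active }j\Big\}.
\]
A large multiple of $x$ is feasible here, and $\Lambda(\theta)$ is nonempty. Both programs therefore have solutions, with the same value. Select solutions $u,\lambda$ and again discard a lower-dimensional set. Discard also the boundaries of the sets $\{V_j(x)=b_j\}$ and $\{\lambda_j>0\}$. This gives (i) and (ii).

For (iii), suppose that a flow $z\ne0$ vanishes on $\mathcal I=\{e:W_e>0\}$. By \eqref{eq:kkt}, every flow that vanishes on $\mathcal I$ has zero cost. If $z_e\neq0$ and $e$ is intermediate, then by \eqref{eq:flow} each of $\C_{e1}$ and $\C_{e0}$ contains a cell where $z$ is nonzero. Continuing in this way, every cell $e$ with $z_e\ne0$ starts a regime that avoids $\mathcal I$. Let $z^e$ be its vector of visiting probabilities, so that $c\cdot z^e>0$ is its failure probability.

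Take such a cell $e$ nearest to the root. If $e\in\C_0$, then $z^e$ is a flow of positive cost, a contradiction. Otherwise the entries of $z$ at the decision point of $e$ sum to zero, so $z_f\ne0$ for a second cell $f$ there. Now $z^e-z^f$ is a flow vanishing on $\mathcal I$, and so $c\cdot z^e=c\cdot z^f$. The two sides are nonconstant polynomials in disjoint sets of coordinates of $\theta$. There are finitely many such equations, and each holds on a closed null set. Discarding these sets gives (iii). \qed

\subsection{Derivation of the Optimal Allocation Ratios (Proposition~\ref{prop:ratios})}\label{ap:ratios}

(a) By convexity, an inactive constraint can be dropped. The two arms then separate. The least cost in arm $A$ for a given $\rho$ is
\begin{equation}\label{eq:armcost}
\frac{\rho q_{d_1}+(1-\rho)q_{d_2}}{(1-\gamma_A)b_1}\Big(\frac{p_{AC}q_{AC}}{\rho}+\frac{p_{AD}q_{AD}}{1-\rho}\Big).
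\end{equation}
The Cauchy--Schwarz inequality gives the minimum and its unique minimizer.

(b) Suppose that $p_{AC}\neq p_{AD}$. The second-stage variance formulas of \cite{Ghosh} are $V_1$ and $V_2$. The first-stage formula is $p_Aq_A/x_A+p_Bq_B/x_B$, which is the variance of the difference of raw proportions. By the law of total variance, it exceeds $V_3(x)$ by
\[
(1-\gamma_A)\rho(1-\rho)(p_{AC}-p_{AD})^2/x_A>0
\]
plus the corresponding nonnegative term for $B$. So the third constraint of \eqref{eq:prog} is inactive at $x$. If $x$ were optimal, its ratio would be the one in (a). That ratio equals \eqref{eq:old} only if
\[
q_{AC}q_{d_2}-q_{AD}q_{d_1}=\gamma_Aq_{AA'}(q_{AC}-q_{AD})
\]
vanishes, which it does not.

For the last claim, give both arms the response rate $1/2$ and the success probabilities $(1/2,1-t,t)$. Take $b_1=b_2=1$ and $b_3$ large. As $t\to0$, the ratio \eqref{eq:old} gives $1-\rho\sim\sqrt t$, while $q_{d_1},q_{d_2}\ge1/4$. Thus \eqref{eq:armcost} is at least a constant times $\sqrt t$. By (a), $\Phi=O(t)$.

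(c) Differentiating $p_{d_1}$ shows that its variance function is $(s_C+m_C/\rho)/x_A$, and similarly for the other regimes. The four constraints are therefore equivalent to $g_A/x_A+g_B/x_B\le b$, and the cost is $q_Ax_A+q_Bx_B$. Cauchy--Schwarz gives $x_A/x_B$ and the form of $\Phi$. It remains to minimize $q_Ag_A$. On $[\rho_0,1)$ the factor $q_A$ is nondecreasing and $g_A$ is increasing. On $(0,\rho_0]$ the product is a constant plus
\[
(q_{d_1}-q_{d_2})s_C\,\rho+q_{d_2}m_C/\rho .
\]
This is strictly convex, and its minimum on that interval is at $\rho^*$. \qed

\subsection{Derivation of the Lower Bound (Theorem~\ref{thm:lower})}\label{ap:lower}

It suffices to consider a subsequence on which $\int R_n\pi$ is bounded above. Under any procedure the data have the likelihood
\[
L(\theta)=\prod_e\theta_e^{S_e}(1-\theta_e)^{N_e-S_e}
\]
with respect to a measure that does not depend on $\theta$. Note that $M_eL=\sigma_e^2\partial_eL$. In this subsection $\E$, $\mathbb P$, $O_P$ and $o_P$ refer to the joint law of $\theta\sim\pi$ and the data. By \eqref{eq:wald}, $\E N_e=O(n)$ and $\E M_e^2=O(n)$.

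\subsubsection{The excess as a sum of squares}

Define the following function of the parameter and the data:
\begin{equation}\label{eq:U}
U_j(\theta)=n\{\hat\psi_j-\psi_j(\theta)\}-\sum_ea_{je}(\theta)(S_e-\theta_eN_e).
\end{equation}
By \eqref{eq:wald}, $\E_\theta U_j=n\B_j$ and
\begin{equation}\label{eq:U2}
\E_\theta|U_j|^2=n^2\E_\theta|\hat\psi_j-\psi_j|^2-2n\sum_ea_{je}\cdot\E_\theta[(\hat\psi_j-\psi_j)M_e]+\sum_e\frac{w_{je}\E_\theta N_e}{x_e^2}.
\end{equation}
Integration by parts in $\theta$, for fixed data, gives
\[
\int\pi\lambda_j\sum_ea_{je}\cdot\E_\theta[(\hat\psi_j-\psi_j)M_e]=\int\pi\lambda_jV_j(x)-\int G_j\cdot\B_j .
\]
Fubini's theorem applies by \eqref{eq:budget} and Cauchy--Schwarz.

Now multiply \eqref{eq:U2} by $\pi\lambda_j$, sum over $j$ and integrate. The first terms on the right contribute at most $n\int\Phi\pi$, by \eqref{eq:budget}. The middle terms contribute $-2n\int\Phi\pi+2n\sum_j\int G_j\cdot\B_j$. The last terms contribute exactly $\E\F$, by \eqref{eq:kkt} applied to the flow $\E_\theta N$. Hence
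\begin{equation}\label{eq:sos}
\int R_n\pi\ge\sum_j\E\,\lambda_j|U_j|^2-2n\sum_j\int G_j\cdot\B_j
=\sum_j\E\,\lambda_j|U_j-\beta_j^*|^2-I(\pi),
\end{equation}
where $\beta^*_j=G_j/(\pi\lambda_j)$. A smooth nonnegative function $\varphi$ of compact support satisfies $|\nabla\varphi|^2\le \mathrm{const}\cdot\varphi$. Thus $|G_j|^2\le \mathrm{const}\cdot\pi\lambda_j$, and $I(\pi)<\infty$. It follows from \eqref{eq:sos} that $\sqrt{\lambda_j}\,U_j=O_P(1)$.

\subsubsection{Concentration of the allocation}

Fix $e$, and obtain $\theta'$ from $\theta$ by adding $n^{-1/2}$ to coordinate $e$. The ratio $\varrho=(\pi L)(\theta')/(\pi L)(\theta)$ satisfies
\[
\log\varrho=\frac{M_e}{\sigma_e^2\sqrt n}+O(N_e/n)+o_P(1)=O_P(1).
\]
For a measurable set $\mathcal A$ and $\eta>0$, translation in $\theta$ gives
\[
\mathbb P\{(\theta',\text{data})\in\mathcal A,\ \varrho\ge\eta\}\le\eta^{-1}\,\mathbb P\{(\theta,\text{data})\in\mathcal A\}.
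\]
Therefore $\sqrt{\lambda_j}\,U_j$ is also $O_P(1)$ at $\theta'$. By Lemma~\ref{lem:reg}(i), $\lambda_j$ is locally either zero or bounded away from zero. Taylor expansion of \eqref{eq:U} gives
\[
U_j(\theta')-U_j(\theta)=a_{je}(N_e-nx_e)/\sqrt n+O_P(1).
\]
We conclude that $W_e(N_e-nx_e)=O_P(\sqrt n)$ for every $e$.

The vector $N-nx$ also satisfies the equations \eqref{eq:flow} with errors $\pm M_e=O_P(\sqrt n)$. Consider the linear map that sends $z$ to $(W_ez_e)$ together with its errors in \eqref{eq:flow}. It is injective by Lemma~\ref{lem:reg}(iii) and continuous in $\theta$, so it is uniformly bounded below on the support of $\pi$. Thus $N-nx=O_P(\sqrt n)$. Consequently
\[
h=\sqrt n(\theta-\hat\theta)\qquad\text{and}\qquad\Delta=\{N-nx(\hat\theta)\}/\sqrt n
\]
are both $O_P(1)$. We ignore the event, of vanishing probability, that $\hat\theta\notin\Theta_0$.

\subsubsection{The constant}

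Given the data, the density of $h$ at a point $g$ is proportional to $(\pi L)(\hat\theta+g/\sqrt n)$. Uniformly for bounded $g$, its ratio to the value at $0$ is
\[
(1+o_P(1))\exp\Big\{-\tfrac12\sum_eg_e^2/v_e(\hat\theta)\Big\}.
\]
Since $h$ is tight, the conditional law of $(h_e/\sqrt{v_e(\hat\theta)})_e$ converges in total variation to the standard normal law, in probability.

Take $\beta_j=0$ for (a) and $\beta_j=\beta_j^*$ for (b). Substitute $M_e=-N_eh_e/\sqrt n$ in \eqref{eq:U} and expand about $\hat\theta$. We have $x_e\partial_fa_{je}=\partial_e\partial_f\psi_j-\partial_e\psi_j\,\partial_f\log x_e$, and $\beta_j$ is continuous where $\pi\lambda_j>0$. So, on the event $\lambda_j>0$,
\begin{equation}\label{eq:quad}
U_j-\beta_j=\alpha_j+\sum_ea_{je}(\hat\theta)\Delta_eh_e+\frac12\sum_{e,f}H_{j,ef}(\hat\theta)h_eh_f+o_P(1).
\end{equation}
Here $\alpha_j=U_j(\hat\theta)-\beta_j(\hat\theta)$ depends only on the data, and we set $\alpha_j=0$ when $\lambda_j(\hat\theta)=0$. It is tight because all the other terms are.

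Along a further subsequence, $(\hat\theta,\alpha,\Delta,h)$ converges in law to some $(\theta,\alpha^\infty,\Delta^\infty,h^\infty)$ with $\theta\sim\pi$. Given the first three components, $h^\infty$ is $\mathcal N(0,\diag v)$. The linear and quadratic parts of \eqref{eq:quad} are then conditionally uncorrelated. Their variances, summed over coordinates, are $\sum_ew_{je}(\Delta^\infty_e)^2/x_e^3$ and $k_j$. Fatou's lemma yields
\begin{equation}\label{eq:fatou}
\liminf\sum_j\E\,\lambda_j|U_j-\beta_j|^2\ge\int\kappa\pi+\E\sum_e\frac{W_e(\Delta_e^\infty)^2}{x_e^3}.
\end{equation}
With \eqref{eq:sos} this proves (b). It also proves (a), because there $n\int G_j\cdot\B_j\to0$.

\subsubsection{The case of equality}

Under the hypothesis of (c), \eqref{eq:fatou} forces $W_e\Delta_e^\infty=0$ for every subsequential limit. Since $N\in\Fl(\hat\theta)$, the limit $\Delta^\infty$ is a flow. Lemma~\ref{lem:reg}(iii) gives $\Delta^\infty=0$, which is the first assertion. In particular, with $\xi_e=\partial_ex_+/x_e$, the total sample size equals
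\begin{equation}\label{eq:total}
nx_+(\theta)+\sum_e\xi_eM_e+o_P(\sqrt n).
\end{equation}

Suppose that there are two cohorts, indicated by superscripts. Let $\mathcal G$ be generated by $\theta$, the first cohort and the size of the second. By \eqref{eq:total}, $\zeta=n^{-1/2}\sum_e\xi_eM_e^{(2)}$ is $\mathcal G$-measurable up to $o_P(1)$. Hence $|\E(e^{i\zeta}\mid\mathcal G)|\to1$ in probability.

On the other hand, $\zeta$ is the terminal value of a martingale with increments $O(n^{-1/2})$. Its predictable variation is
\[
\sum_e\xi_e^2\sigma_e^2N_e^{(2)}/n=Q+o_P(1),\qquad Q=\sum_e\xi_e^2\sigma_e^2\,\max\{x_e-N_e^{(1)}/n,\,0\},
\]
where $Q$ is bounded and $\mathcal G$-measurable. The martingale central limit theorem, applied conditionally, gives $\E(e^{i\zeta}\mid\mathcal G)-e^{-Q/2}\to0$ in probability. Thus $Q\to0$. Every $\xi_e$ is nonzero almost surely, so $N^{(2)}=o_P(n)$. The first cohort then has size $nx_+(\theta)+o_P(n)$. This is impossible, since that size is independent of $\theta$ and $x_+(\theta)$ is not almost surely constant. \qed

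\subsection{Derivation of the Moments of the Three-Cohort Procedure}\label{ap:mom}

The next lemma does not assume that the target is optimal.

\begin{lemma}\label{lem:mom}
Let $x(\theta)$ be a smooth positive flow, $u(\theta)$ a smooth flow and $\beta_j$ smooth functions on $\Theta$. Define $v,a,H,k,y,r$ from them as before, and put $\omega_j=\beta_j-\frac12\sum_ev_eH_{j,ee}$. Let $K\subset\Theta$ be compact. Outside a neighborhood of $K$, alter $\psi_j,a_{je},\omega_j,y,r$ so that they are smooth on $[0,1]^{\C}$, with $y$ a positive plan and $r$ a plan. Then the procedure of Section~\ref{sec:proc} satisfies, uniformly on $K$,
\begin{gather}
\E_\theta N=nx+u+o(1),\qquad n\B_j=\beta_j+o(1),\label{eq:m1}\\
n^2\E_\theta|\hat\psi_j-\psi_j|^2=nV_j(x)-\sum_e\frac{w_{je}u_e}{x_e^2}+k_j^\beta+o(1),\label{eq:m2}
\end{gather}
where $k_j^\beta=k_j+|\beta_j|^2+2\sum_ev_e\,\partial_e\psi_j\cdot\partial_e\beta_j$. Moreover,
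\begin{equation}\label{eq:m3}
\sqrt n(\tilde\theta-\theta)\xrightarrow{d}\mathcal N(0,\diag v),\quad N=nx(\tilde\theta)+o_P(\sqrt n),\quad \hat\psi_j=\psi_j(\tilde\theta)+o_P(n^{-1/2}).
\end{equation}
\end{lemma}

The alteration is possible by a cutoff, because the positive plans form a convex set. In the proof we drop $j$ and work on a compact neighborhood of $K$, near which nothing was altered. A random quantity is $O(\epsilon)$ if all its $L^p$ norms are, uniformly in $\theta$. It is \emph{negligible} if it is $O(n^{-m})$ for every $m$. Superscripts indicate cohorts. Put
\[
t=\tilde\theta-\theta,\qquad h=\sqrt n\,t,\qquad N^\circ=N^{(1)}+N^{(3)},\qquad M^\circ=M^{(1)}+M^{(3)}.
\]

\subsubsection{Cell counts}

Given the earlier cohorts, the numbers of patients in a cohort who follow the various complete paths are independent Poisson variables. Their means are at most a constant times $n$. In the first two cohorts the means are of exact orders $n^{3/4}$ and $n$, so a count below half its mean has negligible probability. Hence
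\[
\theta^{(1)}-\theta=O(\delta^3),\qquad t=O(n^{-1/2}),\qquad \hat z-z^{(2)}=O(\sqrt n).
\]
Since $z^{(1)}=O(n\delta^2)$, we get $z^{(3)}=n\delta\{y+O(\delta)\}$. By Markov's inequality, the third cohort is omitted with negligible probability. Also $N^\circ=O(n\delta)$ and $M^\circ=O(\sqrt{n\delta})$.

We have $h_e=M_e^{(2)}/(\sqrt n\,x_e)+O(\delta)$. Given the first cohort, $M^{(2)}$ is a linear function of centered independent Poisson variables, with covariance $\diag(\sigma_e^2P_ez_e^{(2)})$. So $h$ converges to $\mathcal N(0,\diag v)$ in law and in all moments.

Next, $N_e^{(2)}=P_e(\tilde\theta)\hat z_e$ outside an event of negligible probability. Also $N_e^\circ=P_e(\theta)(z_e^{(1)}+z_e^{(3)})+O(\sqrt{n\delta})$, and replacing $\theta$ by $\tilde\theta$ here costs $O(\delta\sqrt n)$. Adding the two counts gives
\begin{equation}\label{eq:track}
N_e=nP_e(\tilde\theta)y_e(\tilde\theta)+O(\sqrt{n\delta}).
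\end{equation}
Moreover $S_e-\tilde\theta_eN_e=M_e^\circ-t_eN_e^\circ=O(\sqrt{n\delta})$. These facts prove \eqref{eq:m3}.

Conditioning successively down the tree shows that $\E_\theta\hat z=\E_\theta z^{(2)}$. Hence, up to a negligible term,
\[
\E_\theta N_e=P_e\,\E_\theta\{z_e^{(1)}+z_e^{(2)}+z_e^{(3)}\}=P_e\,\E_\theta\{ny_e(\tilde\theta)+r_e(\tilde\theta)\}.
\]
Given $N_e^{(2)}>0$, the proportion $\tilde\theta_e$ is unbiased, so $\E_\theta t$ is negligible. Taylor expansion therefore gives $n\E_\theta y(\tilde\theta)=ny+\frac12\sum_fv_f\partial_f^2y+o(1)$. The definition of $r$ now yields the first part of \eqref{eq:m1}.

\subsubsection{Expansion of the estimator}

For the estimator \eqref{eq:est}, the quantity \eqref{eq:U} equals
\[
U=n\{\psi(\tilde\theta)-\psi\}-\sum_ea_et_eN_e+\sum_e\{a_e(\tilde\theta)-a_e\}(M_e^\circ-t_eN_e^\circ)+\omega(\tilde\theta).
\]
The last sum is $O(\sqrt\delta)$. Insert \eqref{eq:track} and expand to second order. The linear terms cancel, which leaves
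\[
U=\frac12\sum_{e,f}H_{ef}h_eh_f-\frac12\sum_ev_eH_{ee}+\beta+O(\sqrt\delta).
\]
Consequently
\begin{equation}\label{eq:EU}
n\B=\E_\theta U=\beta+o(1),\qquad \E_\theta|U|^2=k+|\beta|^2+o(1).
\end{equation}
This completes the proof of \eqref{eq:m1}.

\subsubsection{Derivative of the bias}

We show that $n\,\partial_e\B=\partial_e\beta+o(1)$ on $K$. Averaging \eqref{eq:est} over the third cohort gives, up to a negligible term,
\begin{equation}\label{eq:bias}
n\B=\E_\theta\Big[ng+\omega(\tilde\theta)+\sum_ea_e(\tilde\theta)\big\{M_e^{(1)}-t_e(N_e^{(1)}-P_ez_e^{(1)})-t_eP_er_e(\tilde\theta)\big\}\Big],
\end{equation}
where
\[
g=\psi(\tilde\theta)-\psi-\sum_ea_e(\tilde\theta)\,t_e\,P_e\,\{y_e(\tilde\theta)-\hat z_e/n\}.
\]

Let $X=(X_\ell)$ be the path counts of the second cohort, and let $n\mu$ be their mean given the first cohort. The vector $\mu$ stays in a compact subset of the positive orthant. On that orthant $\tilde\theta$ and $\hat z/n$ are fixed smooth functions of $X/n$, and $\tilde\theta=\theta$ at $X/n=\mu$. Thus $g=g(X/n,\theta)$ is smooth and $g(\mu,\theta)=0$.

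The third and fourth central moments of $X/n$ are $O(n^{-2})$. So for a function $f$ that is smooth on the orthant and has at most linear growth,
\begin{equation}\label{eq:poi}
\E_\theta[f(X/n)\mid\text{cohort }1]=f(\mu)+\frac1{2n}\sum_\ell\mu_\ell\,\frac{\partial^2f}{\partial\mu_\ell^2}(\mu)+O(n^{-2}).
\end{equation}
By \eqref{eq:poi}, the conditional means of $a_e(\tilde\theta)-a_e$, $a_e(\tilde\theta)t_e$, $a_e(\tilde\theta)t_er_e(\tilde\theta)$ and $\omega(\tilde\theta)-\omega$ are $O(1/n)$. The variables $M_e^{(1)}$ and $N_e^{(1)}-P_ez_e^{(1)}$ are centered and $O(n^{3/8})$. So the sum over $e$ in \eqref{eq:bias} has mean $O(n^{-5/8})$.

Again by \eqref{eq:poi}, the conditional mean of $ng$ is a fixed smooth function of $(\mu,\theta)$, up to $O(1/n)$. In turn, $\mu$ is a smooth function of $(\theta^{(1)},\theta,\delta)$. Apply \eqref{eq:poi} to the first cohort, with $n^{3/4}$ in place of $n$. It shows that replacing $\theta^{(1)}$ by $\theta$ changes the mean by $O(n^{-3/4})$. Therefore
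\[
n\B(\theta)=\Gamma(\theta,\delta)+\epsilon_n(\theta),\qquad \epsilon_n=O(n^{-5/8}),
\]
where $\Gamma$ does not depend on $n$ and is smooth up to $\delta=0$. By \eqref{eq:EU}, $\Gamma(\cdot,0)=\beta$. Hence $\partial_e\Gamma(\theta,\delta)=\partial_e\beta+O(\delta)$.

It remains to bound $\partial_e\epsilon_n$. The sample size has all exponential moments, so we may differentiate under the integral:
\[
\partial_e^m\E_\theta\hat\psi=\E_\theta[\hat\psi\,\partial_e^mL/L].
\]
Here $\hat\psi=O(1)$, $\partial_e\log L=O(\sqrt n)$, and $\partial_e^i\log L=O(n)$ for $i\ge2$. Thus $\partial_e^mL/L=O(n^{m/2})$ and $\partial_e^m\epsilon_n=O(n^{1+m/2})$. On an interval of fixed length, the Landau--Kolmogorov inequality for supremum norms states that
\[
\|f'\|\le \mathrm{const}\cdot\big(\|f\|+\|f\|^{1-1/m}\|f^{(m)}\|^{1/m}\big).
\]
It gives $\partial_e\epsilon_n=O(n^{-1/8+13/(8m)})$ on $K$, which is $o(1)$ for $m=14$.

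\subsubsection{Mean squared error}

Differentiation under the integral also gives $\E_\theta[(\hat\psi-\psi)M_e]=\sigma_e^2(\partial_e\psi+\partial_e\B)$. Identity \eqref{eq:U2} holds for any positive $x$, and it now reads
\[
n^2\E_\theta|\hat\psi-\psi|^2=\E_\theta|U|^2+2nV(x)+2n\sum_ev_e\,\partial_e\psi\cdot\partial_e\B-\sum_e\frac{w_e\E_\theta N_e}{x_e^2}.
\]
Substituting \eqref{eq:m1}, \eqref{eq:EU} and $n\,\partial_e\B=\partial_e\beta+o(1)$ proves \eqref{eq:m2}. \qed

\subsection{Derivation of the Optimality of the Procedure (Theorem~\ref{thm:upper})}\label{ap:upper}

\subsubsection{Smoothing the target}

Choose increasing compact sets $K_i\subset K_i'$ whose interiors exhaust $\Theta_0$ and $\Theta$, respectively. Fix $i$. At any point of $K_i'$, take the plan of a solution of \eqref{eq:prog} and enlarge it slightly. By the continuity of $\Phi$, the resulting flow is strictly feasible and costs at most $\Phi+1/i$ on a neighborhood of that point. A partition of unity, with the convexity of the $V_j$, gives a smooth positive flow $x'$ on $\Theta$ that has both properties throughout $K_i'$.

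Let $0\le\chi\le1$ be smooth, equal to $1$ near $K_i$, and compactly supported in $\Theta_0$. Apply Lemma~\ref{lem:mom} on $K_i'$ with $\beta_j=0$ and with
\[
x^i=\chi x+(1-\chi)x',\qquad u^i=\chi u+x^i/i .
\]
On $K_i'$ we have $V_j(x^i)\le b_j$ and $\Phi\le c\cdot x^i\le\Phi+1/i$. By \eqref{eq:m2},
\[
n^2\E_\theta|\hat\psi_j-\psi_j|^2-nb_j=n\{V_j(x^i)-b_j\}+\phi_j(\theta)+o(1),
\]
where $\phi_j$ is the continuous function $k_j-\sum_ew_{je}u_e^i/(x_e^i)^2$, with $k_j$ computed from $x^i$.

Consider a point of $K_i'$ at which $V_j(x^i)=b_j$. There $\chi=1$, hence $\nabla\chi=0$, and $j$ is active. So $x^i$ and $x$ agree to first order, and Lemma~\ref{lem:reg}(ii) gives $\phi_j\le-b_j/i$. Therefore $\phi_j\le-b_j/(2i)$ on a neighborhood in $K_i'$ of the set of such points. Outside that neighborhood, $n\{V_j(x^i)-b_j\}\to-\infty$ uniformly. Thus \eqref{eq:budget} holds on $K_i'$ for all large $n$.

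By \eqref{eq:m1}, the bias is $o(1/n)$ and $\E_\theta\F=n\,c\cdot x^i+c\cdot u^i+o(1)$ on $K_i'$. On $K_i$ this equals
\[
n\Phi+\kappa+\Phi/i+o(1).
\]
The limit law in (b) on $K_i$, and \eqref{eq:test} on $K_i'$, follow from \eqref{eq:m3} by the delta method and Slutsky's theorem.

Now choose $n_1<n_2<\cdots$ so that, for $n\ge n_i$, the $i$th procedure satisfies \eqref{eq:budget} on $K_i'$ and all the errors above are at most $1/i$. Among these errors we include $|c\cdot u^i|/n$ and the bounded Lipschitz distances in the two limit laws. Use the $i$th procedure when $n_i\le n<n_{i+1}$. This single sequence satisfies (a), (b) and \eqref{eq:test}.

\subsubsection{Unrestricted bias}

For (c), let $\beta_j$ be smooth with compact support in $\Theta_0$, and add it to $\omega_j$. By linear independence, there is a smooth flow $u$ on $\Theta_0$ with $\sum_ew_{je}u_e/x_e^2=k_j^\beta$ for every active $j$. By \eqref{eq:kkt}, $c\cdot u=\sum_j\lambda_jk_j^\beta$. The preceding construction, with $k_j^\beta$ in place of $k_j$, meets the budgets and gives $R_n\to\sum_j\lambda_jk_j^\beta$ uniformly on the support of $\pi$. Integration by parts shows that
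\[
\int\pi\sum_j\lambda_jk_j^\beta=\int\kappa\pi-I(\pi)+\sum_j\int\pi\lambda_j|\beta_j-\beta_j^*|^2 .
\]
Smooth functions of compact support are dense in $L^2(\pi\lambda_j)$, so the last term can be made arbitrarily small. One more diagonal choice proves (c). \qed

\end{document}
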